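# Path lengths of analytic differential equations for the basis partition of the space of linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Strictly feasible linear programs with $n$ variables and $m$ equations are represented by points of the Grassmann manifold $G(n,m)$. A differential equation studied by Zhao moves almost every point to the coordinate projection of its optimal basis. We ask whether another autonomous equation on $G(n,m)$ can do this along short paths. Let $\ell=\min(m,n-m)$. We prove that every real-analytic equation with this property has paths of length at least $(c_0n/k)^k$ for each integer $1\le k\le \ell/2-3$, where $c_0>0$ is an absolute constant. For $n=2m$ this gives $2^{\Omega(n)}$. For $\ell\ge8$, Zhao's equation attains the bound up to a factor $2^{O(\ell)}n^8$. In contrast, there is a $C^\infty$ equation with the same attraction regions whose paths have length at most $3\ell$.

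**Keywords:** Linear programming, Basis partition, Grassmann manifold, Analytic differential equation, Path length, Lower bound.

**AMS subject classification:** 90C05, 14M15, 37C10, 52C40.

## 1 Introduction

Sorting linear programming (LP) instances by their optimal bases divides the space of linear programs into finitely many sets. Zhao [12, 13] calls this *the basis partition*. He represents instances by projection matrices $M\in G(n,m)$ and describes the partition through an equation $M'=h(M)$, which first appeared in work of Sonnevend, Stoer and Zhao [11]; see also Absil [1]. Each $m$-element basis $B$ gives a stable equilibrium $M(B)$. Its attraction region consists of the nondegenerate instances with optimal basis $B$.

The instance enters this equation only as the initial point. In Brockett's flow [5], by comparison, data of the instance enter the vector field. Thus $h$ is a single polynomial vector field that solves all strictly feasible instances of a given size.

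Many other vector fields have the same attraction regions, and one may hope that some are much better than $h$. Convergence time is a poor measure, since it changes when the field is multiplied by a constant. We use the length of the paths, which does not depend on the parametrization.

The paths of $h$ are images of central paths, and central paths can be very complicated. Allamigeon, Benchimol, Gaubert and Joswig [2] constructed one whose tropical limit has exponentially many segments. Allamigeon, Gaubert and Vandame [4] proved an exponential lower bound for path following with any self-concordant barrier. These are the closest earlier results. They concern methods that keep the instance fixed and stay near a central path. A general equation on $G(n,m)$ involves no barrier and may change the instance as it runs, so these bounds do not apply to it.

Call an autonomous equation on $G(n,m)$ a *solver* if it moves almost every point to the equilibrium $M(B)$ of its optimal basis. With $\ell=\min(m,n-m)$, our results are the following.

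(i) For each integer $1\le k\le\ell/2-3$, every real-analytic solver has paths of length at least $(c_0n/k)^k$. One open set of initial points serves for all such solvers.

(ii) Every path of $h$ has length $O\big(n^{9/2}\binom{n}{\lfloor\ell/2\rfloor}\big)$. Hence, for $\ell\ge8$ and large $n$, the worst path length of $h$ is at most a fixed power of that of any analytic solver. If $\ell\to\infty$ and $n/\ell\to\infty$, the best worst-case length of an analytic solver is $\binom nm^{1/2+o(1)}$, and $h$ attains it.

(iii) There is a $C^\infty$ solver all of whose paths have length at most $3\ell$.

The proof of (i) starts from analytic continuation. An analytic solver cannot cross the boundaries of the attraction regions, so it cannot cross their algebraic extensions either. These extensions cut each region into cells. We construct a cell so thin and winding that every curve leading through it from a certain open set to $M(B)$ is long.

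Several ingredients are borrowed. The recursion in our instance is a version of the one in [2], with many folds at each level. Encoding arithmetic by strict orientation conditions is a method of Mnëv [9], Goodman, Pollack and Sturmfels [6], and Shor [10], based on von Staudt's constructions. The proof of (ii) uses the decomposition of the central path due to Allamigeon, Dadush, Loho, Natura and Végh [3]. The theme that analyticity makes a generically convergent algorithm rigid appears in C. McMullen's work on root finding [7].

Section 2 fixes the setting, and Section 3 derives the invariant cells. Results (i), (ii) and (iii) are proved in Sections 4, 5 and 6.

We write $\mathbf 1$ for an all-ones vector and $e_i$ for a unit coordinate vector. The product $x\circ s$ and the inverse $x^{-1}$ of vectors are componentwise. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and lengths of curves are taken in this norm. "Almost every" refers to the Riemannian volume on $G(n,m)$.

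## 2 Preliminaries

Let $1\le m\le n-1$, and let $G(n,m)$ be the manifold of symmetric $n\times n$ projection matrices of rank $m$. For $A\in R^{m\times n}$ of rank $m$, let $\Upsilon(A)=A^T(AA^T)^{-1}A$ be the projection onto its row space. Zhao's vector field is $h(M)=h_M(M\mathbf 1)$, where

$$h_M(f)=(I-M)\,\mathrm{diag}(f)\,M+M\,\mathrm{diag}(f)\,(I-M).$$

Suppose that $\min\{c^Tx: Ax=b,\ x\ge0\}$ and its dual are strictly feasible. The central path is the unique solution of

$$Ax=b,\qquad A^Ty+s=c,\qquad x\circ s=e^{-t}\mathbf 1,\qquad x,s>0. \tag{2.1}$$

We use the following facts from [12] and from [13, Section 2 and Lemma 3.6].

- The curve $M(t)=\Upsilon(A\,\mathrm{diag}(x(t)))$ solves $M'=h(M)$.
- Every solution arises in this way, from the instance $(A,A\mathbf 1,\mathbf 1)$ with $\Upsilon(A)=M(0)$.
- If $M(t)$ is a solution on $G(n,m)$, then $I-M(t)$ is a solution on $G(n,n-m)$.

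Let $B\subset\{1,\dots,n\}$ have $m$ elements, and let $N$ be its complement. The **chart of $B$** consists of the points $\Upsilon(A)$ with $A_B=I$. Its coordinate is the matrix $X=A_N$, and its origin is denoted by $M(B)$. Put

$$\xi=\mathbf 1+X\mathbf 1,\qquad \sigma=\mathbf 1-X^T\mathbf 1. \tag{2.2}$$

These are the basic solution and the reduced costs of $(A,A\mathbf 1,\mathbf 1)$ for the basis $B$. The sums $\bar\xi=\mathbf 1^T\xi$ and $\bar\sigma=\mathbf 1^T\sigma$ satisfy $\bar\xi+\bar\sigma=n$. The attraction region of $M(B)$ under $h$ is

$$R(B)=\{X:\ \xi>0,\ \sigma>0\}.$$

It is open, and it is convex in the chart. Different regions are disjoint, since a primal and dual nondegenerate optimal basis is unique. Every $M$ has a basis with $\xi\ge0$ and $\sigma\ge0$. Hence the union of the regions is dense and has full measure.

**Definition 2.1** *A $C^\infty$ vector field $V$ on $G(n,m)$ is a* **solver** *if, for every $B$ and almost every $M(0)\in R(B)$, the solution of $M'=V(M)$ tends to $M(B)$ as $t\to+\infty$. It is an* **analytic solver** *if $V$ is also real-analytic. We write*

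$$\mathcal L(V)=\sup_{M(0)\in G(n,m)}\int_0^\infty\|M'(t)\|\,dt .$$

The map $M\mapsto I-M$ is an isometry. It sends $X$ to $-X^T$, exchanges $\xi$ and $\sigma$, and carries solvers to solvers. We refer to it as *duality*.

## 3 Some properties of analytic solvers

For an index set $S$ with $m+1$ or $m-1$ elements, define respectively

$$\Delta_S(A)=\det\begin{pmatrix}\mathbf 1^T\\ A_S\end{pmatrix}\qquad\text{or}\qquad \Delta_S(A)=\det\begin{pmatrix}A_S& A\mathbf 1\end{pmatrix}.$$

The function $\phi_S=\Delta_S^2/\det(AA^T)$ depends only on $\Upsilon(A)$ and is analytic on $G(n,m)$. We call its zero set $W_S$ a **wall**.

Duality exchanges the two kinds of walls. Indeed, $M$ lies on a wall of the first kind if and only if its kernel contains a nonzero vector that is supported on $S$ and has sum zero. For the second kind the same holds with the range of $M$ and the complement of $S$.

In the chart of $B$, the walls $W_{B\setminus\{i\}}$ and $W_{B\cup\{j\}}$ are the hyperplanes $\xi_i=0$ and $\sigma_j=0$. Thus every point outside the regions lies on a wall. In particular, the boundary of each region is covered by walls.

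**Lemma 3.1** *Every wall is invariant under the flow of every analytic solver.*

**Proof.** Let $\psi_t$ be the flow of the solver $V$. It is defined for all $t\in R$ and is jointly analytic in time and the initial point. By duality we may assume $S=B\cup\{j\}$. Let $H$ be the hyperplane $\sigma_j=0$ in the chart of $B$. Let $F\subset H$ be the relatively open set on which all other components of $\xi$ and $\sigma$ are positive. It contains $X=e_ie_j^T$ for any $i\in B$.

Near a point of $F$, the region $R(B)$ is one side of $H$. Suppose that $V$ is transversal to $H$ at such a point. Then, for a small $t$ of suitable sign, $\psi_t$ maps a nonempty open subset of $R(B)$ to the other side. Since the union of the regions is dense, it maps a smaller nonempty open set into some $R(\tilde B)$ with $\tilde B\ne B$. Diffeomorphisms preserve null sets, so almost every point of this open set converges to both $M(B)$ and $M(\tilde B)$. This is impossible. Hence $V$ is tangent to $H$ along $F$.

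The analytic function $(t,M)\mapsto\phi_S(\psi_t(M))$ therefore vanishes on a nonempty open subset of the connected manifold $R\times H$. So it vanishes identically, and $\psi_t(H)\subset W_S$ for all $t$.

It remains to show that $H$ is dense in $W_S$. If $\Delta_S(A)=0$, the columns of $A_S$ lie on an affine hyperplane of $R^m$. Translate them slightly so that this hyperplane misses the origin. Then move them slightly inside it so that the columns of $A_B$ become affinely independent. Now $A_B$ is invertible and $\Delta_S$ is still zero. □

The walls have a simple form in other coordinates. On $R(B)$ define

$$Y_{ij}=\frac{X_{ij}}{\xi_i\sigma_j}.$$

Then (2.2) becomes

$$\xi^{-1}=\mathbf 1-Y\sigma,\qquad \sigma^{-1}=\mathbf 1+Y^T\xi. \tag{3.1}$$

The next lemma is Zhao's LP representation [13, Theorem 5.5] at a stable equilibrium, where $Y$ is the off-diagonal block of the eigenvector. We include the short proof.

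**Lemma 3.2** *The map $Y:R(B)\to R^{m\times(n-m)}$ is bijective. Along the paths of $h$ in $R(B)$ we have $Y(t)=e^{-t}Y(0)$.*

**Proof.** For any matrix $Y$, the program $\min\{\mathbf 1^Tx: w+Yx=\mathbf 1,\ w,x\ge0\}$ and its dual are strictly feasible. Under the substitution $\xi=w^{-1}$, $\sigma=e^tx$, its system (2.1) becomes (3.1) with $e^{-t}Y$ in place of $Y$. So (3.1) has a unique positive solution, which proves bijectivity. The associated path of $h$ has the coordinate

$$X=\mathrm{diag}(w)^{-1}Y\,\mathrm{diag}(x)=\mathrm{diag}(\xi)\,(e^{-t}Y)\,\mathrm{diag}(\sigma).$$

This proves the second statement. □

Write $S=(B\setminus B')\cup N'$ with $B'\subset B$ and $N'\subset N$. Subtracting all rows of $A=(I\ \ X)$ from $\mathbf 1^T$ leaves $(0\ \ \sigma^T)$, and $A\mathbf 1=\xi$. Hence, up to a fixed sign and a positive factor, $\Delta_S$ equals

$$\det\begin{pmatrix}\mathbf 1^T\\ Y_{B'N'}\end{pmatrix}\qquad\text{or}\qquad\det\begin{pmatrix}Y_{B'N'}&\mathbf 1\end{pmatrix} \tag{3.2}$$

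on $R(B)$. None of these polynomials is identically zero. A **cell** is a nonempty subset of $R(B)$ obtained by prescribing a nonzero sign for each of them. Cells are open, and they are preserved by $Y\mapsto\lambda Y+\nu\mathbf 1\mathbf 1^T$ for $\lambda>0$ and $\nu\in R$.

We shall need only the smallest determinants in (3.2). They show that the following data are constant on a cell:

(C1) the order of any two entries in the same row or the same column of $Y$;

(C2) for any two columns $P,Q$, the orientation of any three of the plane points $(Y_{iP},Y_{iQ})$.

**Corollary 3.3** *A path of an analytic solver that starts in a cell remains in that cell.*

**Proof.** By Lemma 3.1 the path meets no wall. So it cannot leave $R(B)$, and no determinant in (3.2) changes sign. □

A cell can determine $Y$ at best up to $\lambda$ and $\nu$. The following lemma removes these two parameters from the later estimates.

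**Lemma 3.4** *Let $M\in R(B)$ and $Y=\lambda Z+\nu\mathbf 1\mathbf 1^T$ with $\lambda>0$. Put*

$$\theta=\lambda\bar\xi\bar\sigma,\qquad \beta=\bar\xi-\nu\bar\xi\bar\sigma,\qquad x=\theta\sigma/\bar\sigma,\qquad w=\bar\xi\,\xi^{-1}.$$

*Then $\mathbf 1^Tx=\theta$, $\mathbf 1^Tw^{-1}=1$, and*

$$w+Zx=\beta\mathbf 1,\qquad \theta x^{-1}=(n-\beta)\mathbf 1+\theta Z^Tw^{-1}, \tag{3.3}$$

$$X_{ij}=\Big(Z_{ij}+\frac{\bar\xi-\beta}{\theta}\Big)\frac{x_j}{w_i}. \tag{3.4}$$

*If $\hat x\ge0$, $\mathbf 1^T\hat x=\theta$ and $\hat w=\beta\mathbf 1-Z\hat x\ge0$, then $w\ge\hat w/n$.*

**Proof.** Multiplying the two equations (3.1) by $\bar\xi$ and $\bar\sigma$ gives (3.3). Formula (3.4) follows from $X_{ij}=\xi_i\sigma_jY_{ij}$ and $\nu/\lambda=(\bar\xi-\beta)/\theta$. Multiplying the second equation of (3.3) by $\hat x^T/\theta$ gives

$$\sum_j\hat x_j/x_j+\sum_i\hat w_i/w_i=n.$$

All terms are nonnegative, so each is at most $n$. □

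Although they preserve the cells, analytic solvers need not follow central paths. The function $\Phi=\prod_S\phi_S$ is positive off the walls, and there $h$ can be deflected in any direction.

**Proposition 3.5** *Let $\ell\ge2$, and let $U$ be an analytic vector field on $G(n,m)$. Then $h+\epsilon\Phi U$ is an analytic solver for all sufficiently small $|\epsilon|$.*

**Proof.** The field equals $h$ on the walls. So the walls remain invariant, and paths starting in a cell of $R(B)$ stay in $R(B)$. By Cramer's rule,

$$Y_{ij}=\pm\frac{\det A_B\,\det A_{(B\setminus\{i\})\cup\{j\}}}{\Delta_{B\setminus\{i\}}\,\Delta_{B\cup\{j\}}}.$$

The square of the denominator is a factor of $\Phi$. Hence the derivative of $Y_{ij}$ along $\Phi U$ extends analytically to the compact manifold $G(n,m)$. It vanishes at $M(B)$, because $\Phi(M(B))=0$ by (3.2). It is therefore $O(\|X\|)$, and hence $O(\|Y\|)$, uniformly on $R(B)$, since $|X_{ij}|\le n^2|Y_{ij}|$. Thus $Y'=-Y+O(|\epsilon|\,\|Y\|)$. For small $|\epsilon|$ we obtain $Y\to0$ and $X\to0$. □

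## 4 A lower bound for analytic solvers

By duality we assume $n-m=\ell$, so that $Y$ has $m$ rows and $\ell$ columns. Fix a basis $B$, an integer $k\ge1$ with $2k+6\le\ell$, and an even integer $r\ge2$. Put

$$K_j=r^{k-j}\ \ (0\le j\le k),\qquad K=r^k,\qquad \Lambda=8n\,3^{k+1}.$$

Let $\rho$ be the first number in the sequence $2,4,16,256,\dots$ of repeated squares with $\rho\ge500n^2\Lambda$. It is reached after $O(\log n)$ squarings. Finally, let $\eta=\rho^{-10K}$.

The winding of our cell comes from a recursion on exponents. For $D\in[-K,K]$, let $U_0=4K+D$ and $V_0=4K$. For $1\le j\le k$ let

$$U_j=\min_{i\text{ even}}\max(U_{j-1}-iK_j,\ V_{j-1}+iK_j),\qquad V_j=\min_{i\text{ odd}}\max(U_{j-1}-iK_j,\ V_{j-1}+iK_j),$$

where $i$ runs over integers with $|i|\le r/2$. Write $D_j=U_j-V_j$.

**Lemma 4.1** *All $U_j$ and $V_j$ lie in $[3K,6K]$. At the points $D=K,K-2,\dots,-K$, the number $D_k$ takes the values $1$ and $-1$ alternately.*

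**Proof.** Let $S_j=(U_j+V_j)/2$. The maximum in the recursion equals $S_{j-1}+|D_{j-1}/2-iK_j|$. Suppose that $|D_{j-1}|\le K_{j-1}=rK_j$. Then $D_{j-1}/2$ lies between two consecutive admissible multiples of $K_j$, one even and one odd. Hence $S_j=S_{j-1}+K_j/2$.

Moreover, at $D_{j-1}=2iK_j$ we have $D_j=-K_j$ for even $i$ and $D_j=K_j$ for odd $i$, and $D_j$ is affine in between. By induction, $[-K,K]$ splits into $r^j$ intervals of length $2K_j$, each of which $D\mapsto D_j$ maps affinely onto $[-K_j,K_j]$. The case $j=k$ is the second statement. The first follows from $3.5K\le S_j\le5K$ and $|D_j|\le K$. □

We now define a target matrix $Z^*\in R^{m\times\ell}$. Its first $2k+4$ columns are named $x_0,u_0,v_0,\dots,u_k,v_k,z$. We use the same names for the corresponding components of a vector $x$. The last two columns are named $P$ and $Q$, and they are zero.

The **core rows** of $Z^*$ are the coefficient vectors of the linear forms

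$$\begin{aligned}
&u_0-\rho^{-4K}x_0,\qquad \tfrac14\rho^{-4K}v_0,\\
&u_j-\rho^{-iK_j}u_{j-1}-\rho^{iK_j}v_{j-1}\qquad(1\le j\le k,\ |i|\le r/2,\ i\text{ even}),\\
&v_j-\rho^{-iK_j}u_{j-1}-\rho^{iK_j}v_{j-1}\qquad(1\le j\le k,\ |i|\le r/2,\ i\text{ odd}),\\
&z-u_k,\qquad z-v_k .
\end{aligned}\tag{4.1}$$

The last two of these rows are named $i_u$ and $i_v$.

Let $\mathcal A$ be the set of values of the entries in the core rows. It has $O(kr)$ elements, including $0$ and $-1$, and none exceeds $1$. For each $a\in\mathcal A$ we add two equal **carrier rows** $a^-$ and $a^+$. They have the entry $a$ in each of the first $\ell-2$ columns, with one exception: if $a>0$, the entry in column $x_0$ is $-1$. All remaining rows are zero.

Column $x_0$ has no positive entry. So if $a$ occurs in one of the first $\ell-2$ columns, both carriers of $a$ have the entry $a$ in that column.

Our next task is to force $Y$ to be close to $Z^*$, up to $\lambda$ and $\nu$, using only (C1) and (C2). The columns $P$ and $Q$ will serve as a ruler.

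Call a sequence of plane points $p_1=(0,0)$, $p_2=(1,1)$, $p_3,\dots,p_\tau$ a *construction* if each $p_i$ with $i\ge3$ is the unique common point of two lines of the following kinds: a line through two distinct earlier points, or a horizontal or vertical line through an earlier point. A number $a$ is *constructed* if $(a,a)$ occurs in the sequence. The next lemma is the method of [6, 9, 10] in the form that we need.

**Lemma 4.2** *(i) Each arithmetic operation on constructed numbers takes $O(1)$ further points.*

*(ii) Let $p_1,\dots,p_\tau$ be a construction and let $\epsilon>0$. One can replace each $p_i$, $i\ge3$, by a cluster of four labelled points within distance $\epsilon$ of $p_i$ so that the following holds. Suppose the cluster points are moved to new positions, with $p_1$ and $p_2$ fixed, and all strict comparisons of abscissae or of ordinates and all nonzero orientations of triples are preserved. Then each $p_i$ lies in the convex hull of its moved cluster.*

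**Proof.** (i) Horizontal lines, vertical lines and the diagonal lead from $(a,a)$ and $(b,b)$ to $(a,b)$, and back. For $b\ne0$, the line through $(0,0)$ and $(b,a)$ has height $ab'/b$ at abscissa $b'$. This gives products and quotients. The line through $(0,1)$ and $(1,0)$ has height $1-a$ at abscissa $a$, and it meets the diagonal at $(\frac12,\frac12)$. So we obtain $2$ and $-1$, and then $a+b=a(1-(-b)/a)$ for $a\ne0$.

(ii) Regard $p_1$ and $p_2$ as clusters of one point. Choose the other clusters in the order $i=\tau,\tau-1,\dots,3$. The cluster of $p_i$ has one point in each of the four open sectors formed by the two lines that define $p_i$. These points stay on the same sides of the two lines when the earlier points defining the lines are moved sufficiently little. We choose all clusters of smaller index within this tolerance.

Now consider the moved points, and assume the conclusion for all indices below $i$. The function that tells the side of a line is affine in each point defining the line. At a moved point of the $i$th cluster, it has the prescribed sign for every choice of defining points from their moved clusters. By convexity it has this sign for the exact defining points. Thus the four moved points still lie in the four open sectors at $p_i$, and their convex hull contains $p_i$. □

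**Lemma 4.3** *There is an absolute constant $C_0$ with the following property. If $m\ge C_0(kr+\log n)$, then there are a cell $\mathcal C\subset R(B)$ and two rows $i_1,i_2$ such that, for every point of $\mathcal C$, the quantities*

$$\nu=Y_{i_1P},\qquad \lambda=Y_{i_2P}-Y_{i_1P},\qquad Z=(Y-\nu\mathbf 1\mathbf 1^T)/\lambda$$

*satisfy $\lambda>0$ and*

$$|Z_{ij}-Z^*_{ij}|<\eta\qquad\text{whenever $j\notin\{P,Q\}$ or $i$ is a core row.} \tag{4.2}$$

**Proof.** Starting from $\rho$, all the powers $\rho^{iK_j}$ with $1\le i\le r$ and $1\le j\le k$ are obtained by at most $kr$ multiplications. Hence some construction with $O(kr+\log n)$ points produces all numbers $a\pm\eta$ with $a\in\mathcal A$. Apply Lemma 4.2 (ii) with $\epsilon=\eta/8$. Then modify $Z^*$ in three ways.

- Give each cluster point its own row among the remaining zero rows, and write its coordinates in columns $P$ and $Q$. There are enough rows if $C_0$ is large. Let $i_1,i_2$ be the rows of $p_1,p_2$.
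- In the carrier row $a^\pm$, replace the entries $a$ in the first $\ell-2$ columns by $a\pm\eta/2$, and put $a\pm3\eta/4$ in column $P$.
- In each core row, replace two zeros among the first $\ell-2$ columns by $-\eta/4$ and $\eta/4$. This is possible because the row has at most three nonzero entries and $\ell-2\ge6$.

Perturb the resulting matrix so that all determinants (3.2) become nonzero and those already nonzero keep their signs. By Lemma 3.2 it determines a cell $\mathcal C$.

Take any point of $\mathcal C$. By (C1), $\lambda>0$ and $Y_{i_2Q}>Y_{i_1Q}$. Apply to each of the columns $P$ and $Q$ the increasing affine map that sends its entries in rows $i_1,i_2$ to $0,1$. For column $P$ this gives the corresponding column of $Z$. By (C1), (C2) and Lemma 4.2, each constructed point lies in the convex hull of its cluster.

By (C1), $Z_{a^-P}$ exceeds all abscissae in the cluster of $(a-\eta,a-\eta)$. Hence $Z_{a^-P}>a-\eta$. In the same way, $Z_{a^+P}<a+\eta$. If $Z^*_{ij}=a$ and $j\notin\{P,Q\}$, then (C1) gives

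$$a-\eta<Z_{a^-P}<Z_{a^-j}\le Z_{ij}\le Z_{a^+j}<Z_{a^+P}<a+\eta.$$

In a core row, the entries in columns $P$ and $Q$ lie between the two modified zeros, again by (C1). Both of these have just been shown to lie in $(-\eta,\eta)$. □

For a point of $\mathcal C$, let $\theta,\beta,x,w$ be given by Lemma 3.4 with this choice of $\lambda,\nu,Z$. In particular, $\theta$ is a continuous function on $\mathcal C$.

**Lemma 4.4** *Consider a point of $\mathcal C$.*

*(i) If $\eta\theta\le1/4$, then $3/4\le\beta\le n-3/4$.*

*(ii) Suppose that $\theta=2\rho^{8K+D}$ with $|D|\le K$. Then*

$$\xi_{i_u}\le0.01\quad\text{and}\quad\sum_{j\ne u_k}|X_{i_uj}|\le0.01\qquad\text{if } D_k=1,$$

$$\sigma_z\le0.01\quad\text{and}\quad\sum_{i\ne i_u}|X_{iz}|\le0.01\qquad\text{if } D_k=-1.$$

**Proof.** (i) We have $w_i\ge1$ and $\theta/x_j\ge1$ for all $i,j$. The second core row of $Z^*$ is nonnegative. By (4.2), the corresponding equation in (3.3) gives $\beta\ge1-\eta\theta$. Column $x_0$ of $Z^*$ is nonpositive, and its equation in (3.3) gives $n-\beta\ge1-\eta\theta$.

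(ii) Here $2\rho^{7K}\le\theta\le2\rho^{9K}$, so part (i) applies. Thus $|\bar\xi-\beta|\le n$. For the entries covered by (4.2), formula (3.4) gives

$$|X_{ij}|\le\Big(|Z^*_{ij}|+\frac{n+1}{\theta}\Big)\frac{x_j}{w_i}. \tag{4.3}$$

We first bound $z$ from above. For every core row, (3.3) and (4.2) give $(Z^*x)_i\le\beta+\eta\theta\le n+1\le\rho$. The first two forms in (4.1) yield $u_0\le3\rho^{U_0}$ and $v_0\le8n\rho^{V_0}$. At each later level, use the rows that attain the minima defining $U_j$ and $V_j$. Induction gives $u_j\le8n\,3^j\rho^{U_j}$ and $v_j\le8n\,3^j\rho^{V_j}$. The rows $i_u$ and $i_v$, together with Lemma 4.1, then give

$$z\le\Lambda\rho^{\min(U_k,V_k)},\qquad z/\theta\le\Lambda/\rho. \tag{4.4}$$

Next we bound $w$ from below. Define $\hat x$ by $\hat u_j=\rho^{U_j}$, $\hat v_j=\rho^{V_j}$ and $\hat x_0=\theta-\sum_j(\hat u_j+\hat v_j)$, with all other components zero. The last sum is at most $n\rho^{6K}\le\theta/4$. Hence $\hat x_0\ge3\theta/4$.

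The second form in (4.1) has the value $1/4$ at $\hat x$, and all other core forms are nonpositive there. A carrier row of $a$ has the value $a\theta$ if $a\le0$, and a value at most $-\theta/2$ if $a>0$. Since $\hat x$ vanishes in columns $P$ and $Q$, (4.2) gives for every row

$$\hat w_i=\beta-(Z\hat x)_i\ge\tfrac12-(Z^*\hat x)_i>0.$$

Lemma 3.4 now shows that

$$w_{i_u}\ge\rho^{U_k}/n,\qquad w_{i_v}\ge\rho^{V_k}/n,\qquad |Z^*_{iz}|/w_i\le2n/\theta\ \text{ for every carrier row } i. \tag{4.5}$$

Suppose that $D_k=1$. Then $\xi_{i_u}=\bar\xi/w_{i_u}\le n^2/\rho$. By (4.3)–(4.5) and $\mathbf 1^Tx=\theta$,

$$\sum_{j\ne u_k}|X_{i_uj}|\le\frac{z+n+1}{w_{i_u}}\le\frac{2n\Lambda}{\rho}.$$

Suppose that $D_k=-1$. Then $\sigma_z=\bar\sigma z/\theta\le n\Lambda/\rho$. By (4.3)–(4.5) and $\mathbf 1^Tw^{-1}=1$,

$$\sum_{i\ne i_u}|X_{iz}|\le\frac{z}{w_{i_v}}+(2n^2+n+1)\frac z\theta\le\frac{5n^2\Lambda}{\rho}.$$

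All four bounds are at most $0.01$ by the choice of $\rho$. □

The next theorem concerns only the shape of the cell. No differential equation is involved.

**Theorem 4.5** *Let $k\ge1$, let $r\ge2$ be even, and suppose that $m\ge n-m\ge2k+6$ and $m\ge C_0(kr+\log n)$. Then the cell $\mathcal C$ has a nonempty open subset $\mathcal U$ such that every continuous curve in $\mathcal C$ that starts in $\mathcal U$ and tends to $M(B)$ has length at least $r^k/3$.*

**Proof.** Let $\mathcal U=\{M\in\mathcal C:\eta\theta>1/4\}$. To see that it is nonempty, take the matrix $Z$ of any point of $\mathcal C$, and consider the point with $Y=Z/\eta$. It lies in $\mathcal C$ and has $\lambda=1/\eta$, $\nu=0$ and $\beta=\bar\xi$. If it satisfied $\eta\theta\le1/4$, Lemma 4.4 (i) would give $\eta\theta=\beta(n-\beta)\ge9/16$, a contradiction.

Along a curve as in the statement, $Y\to0$. Hence $\lambda\to0$ and $\theta\to0$. Initially $\theta>2\rho^{9K}$. So the curve passes, in order, through $K+1$ points with

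$$\theta=2\rho^{8K+D},\qquad D=K,K-2,\dots,-K.$$

By Lemma 4.1, any two consecutive ones consist of a point $M$ with $D_k=1$ and a point $\tilde M$ with $D_k=-1$. Let $X$ and $\tilde X$ be their chart coordinates.

By (2.2), row $i_u$ of $X$ has sum $\xi_{i_u}-1$, and column $z$ of $\tilde X$ has sum $1-\tilde\sigma_z$. Lemma 4.4 (ii) therefore gives

$$|X_{i_uu_k}|\le1.01,\qquad |X_{i_uz}|\le0.01,\qquad 0.98\le\tilde X_{i_uz}\le1.01.$$

The vectors

$$y=\begin{pmatrix}e_{i_u}\\ X^Te_{i_u}\end{pmatrix},\qquad \zeta=\begin{pmatrix}-\tilde Xe_z\\ e_z\end{pmatrix}$$

satisfy $My=y$ and $\tilde M\zeta=0$. By the same estimates, both have squared norm at most $2.03$. Thus

$$2.03\,\|M-\tilde M\|\ge|\zeta^T(M-\tilde M)y|=|X_{i_uz}-\tilde X_{i_uz}|\ge0.97.$$

Each of the $K=r^k$ consecutive arcs has length greater than $1/3$. □

**Theorem 4.6** *There is an absolute constant $c_0>0$ with the following property. For all $n,m$ and every integer $k$ with $1\le k\le\ell/2-3$, there is a nonempty open set $\mathcal U\subset G(n,m)$ such that, for every analytic solver $V$, almost every path starting in $\mathcal U$ has length at least $(c_0n/k)^k$. In particular,*

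$$\mathcal L(V)\ge(c_0n/k)^k.$$

**Proof.** By duality assume $m\ge n/2$. Choose $c_0\le1/(24C_0)$ so small that $C_0\log n\le n/4$ whenever $n\ge1/(3c_0)$.

If $c_0n/k\le1/3$, let $\mathcal U$ be the set of points of $R(B)$ at distance more than $1/3$ from $M(B)$. It contains the points with $X=\frac12e_ie_j^T$.

Otherwise $n/k>8C_0$. Put $r=2\lfloor n/(8C_0k)\rfloor$. Then $r\ge2$, $r\ge3c_0n/k$, and $C_0(kr+\log n)\le n/2\le m$. Take $\mathcal U$ from Theorem 4.5. Every path from $\mathcal U$ remains in $\mathcal C$ by Corollary 3.3, and almost every one tends to $M(B)$. Such a path has length at least $r^k/3\ge(c_0n/k)^k$. □

**Remark:** Poles do not help. Let $V=V_0/f$, where $V_0$ is an analytic field and $f\not\equiv0$ is an analytic function on $G(n,m)$. This includes all rational fields. Suppose that almost every solution from each $R(B)$, taken in $\{f\ne0\}$, tends to $M(B)$ at the end of its interval of existence. Then $f^2V$ is an analytic solver with the same curves in $\{f\ne0\}$, so the same lower bound holds.

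## 5 Length of the paths of $M'=h(M)$

We now show that Theorem 4.6 is close to sharp, and that Zhao's equation nearly attains it. We compare a path of $h$ with curves of the following simple kind.

**Lemma 5.1** *Let $E$ be a diagonal $0$–$1$ matrix, let $L\subset R^n$ be a subspace of dimension $m$, and let $\tilde M(t)$ be the projection onto $e^{tE}L$. Then $\tilde M'=h_{\tilde M}(E\mathbf 1)$, and the whole curve has length at most $\pi\ell/\sqrt2$.*

**Proof.** The differential equation follows by differentiating $\Upsilon(Ae^{tE})$, where the rows of $A$ span $L$. Choose an orthonormal basis $y_1,\dots,y_m$ of $L$ that diagonalizes the quadratic form $y^TEy$. The subspaces $\mathrm{span}\{Ey_i,(I-E)y_i\}$ are mutually orthogonal and invariant under $E$. At most $\ell$ of them are planes, since each plane contains a line of $L$ and a line of $L^\perp$.

Only the lines in these planes move. Each turns monotonically through an angle of at most $\pi/2$. The projection onto a line moves at $\sqrt2$ times the angular speed. □

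**Theorem 5.2** *Every path $M(t)$, $t\in R$, of $M'=h(M)$ has length at most*

$$C_1\,n^{9/2}\binom{n}{\lfloor\ell/2\rfloor},$$

*where $C_1$ is an absolute constant.*

**Proof.** By duality assume $n-m=\ell$. Let $M(t)$ come from the central path (2.1) of an instance with optimal value $v^*$. Its feasible polyhedron has dimension $\ell$ and bounded sublevel sets. By the upper bound theorem [8], an $\ell$-dimensional polytope with at most $n+1$ facets has at most $\mathsf v=2\binom{n+1}{\lfloor\ell/2\rfloor}$ vertices. Cutting at a high objective level shows that our polyhedron has at most $\mathsf v$ vertices.

We first decompose the central path as in [3]. For $g\ge0$ let

$$\bar x_i(g)=\max\{x_i:\ Ax=b,\ x\ge0,\ c^Tx\le v^*+g\}.$$

Put $g=ne^{-t}$, which is the duality gap at time $t$. Then $x(t)$ is admissible in this maximum, and every admissible $x$ satisfies $s(t)^Tx\le2g$. Hence

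$$\bar x_i(g)/(2n)\le x_i(t)\le\bar x_i(g).$$

Each $\bar x_i$ is nonnegative, nondecreasing, concave and piecewise affine. Its breakpoints occur only where $v^*+g$ is the objective value of a vertex. Between these values, $\bar x_i(g)=\alpha_i+\gamma_ig$ with $\alpha_i,\gamma_i\ge0$. Subdivide further at the points where $\alpha_i=\gamma_ig$. This cuts the time axis into at most $(n+1)(\mathsf v+1)$ intervals. On each such interval $\mathcal I$,

$$x(t)=\delta(t)\circ\big(e^{-t(I-E)}\kappa\big),\qquad \frac1{2n}\le\delta_i(t)\le2, \tag{5.1}$$

with a fixed vector $\kappa>0$ and a fixed diagonal $0$–$1$ matrix $E$. It suffices to show that the length over $\mathcal I$ is $O(n^{5/2}\ell)$.

Let $\omega(t)=\|(I-M)EM\|$ and $\Theta=\mathrm{diag}(\delta(t))$. Let $\tilde M(t)$ be the projection onto the range of $\Theta^{-1}M(t)$. By (5.1), $\tilde M(t)$ is an arc of a curve as in Lemma 5.1. Since $\Theta$ commutes with $E$,

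$$(I-M)EM=(I-M)\,\Theta\,(I-\tilde M)E\tilde M\,\Theta^{-1}M.$$

Hence $\omega\le4n\|\tilde M'\|/\sqrt2$, and therefore

$$\int_{\mathcal I}\omega\,dt\le2\pi n\ell. \tag{5.2}$$

Next, take $t<t_1$ in $\mathcal I$ and put

$$f=x(t_1)\circ x(t)^{-1}-\mathbf 1,\qquad \tilde f=s(t_1)\circ s(t)^{-1}-\mathbf 1.$$

At $M=M(t)$, feasibility gives $Mf=0$ and $M\tilde f=\tilde f$. By (5.1) and $x\circ s=e^{-t}\mathbf 1$, both vectors have norm at most $4n^{3/2}$, and

$$\|(I-E)(f+\mathbf 1)\|\le4n^{3/2}e^{t-t_1},\qquad \|E(\tilde f+\mathbf 1)\|\le4n^{3/2}e^{t-t_1}.$$

The vectors $M(I-E)f=-ME(I-M)f$ and $(I-M)E\tilde f=(I-M)EM\tilde f$ have norm at most $4n^{3/2}\omega$. It follows that

$$\|M\mathbf 1-E\mathbf 1\|=\|M(I-E)\mathbf 1-(I-M)E\mathbf 1\|\le8n^{3/2}(\omega+e^{t-t_1}).$$

Since $h(M)=h_M(E\mathbf 1)+h_M(M\mathbf 1-E\mathbf 1)$, we obtain

$$\|h(M)\|\le\sqrt2\,\big(\omega+8n^{3/2}(\omega+e^{t-t_1})\big).$$

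Let $t_1$ increase to $\sup\mathcal I$ and integrate over $t\in\mathcal I$. The exponential has integral at most $1$, and it disappears if $\sup\mathcal I=\infty$. Now (5.2) gives the required bound. □

**Corollary 5.3** *Let $\ell\ge8$, and let $\mathcal L_{\rm an}$ be the infimum of $\mathcal L(V)$ over all analytic solvers on $G(n,m)$. There are absolute positive constants $c_2,C_2,n_0$ such that:*

*(i) $\mathcal L_{\rm an}\le\mathcal L(h)\le C_2^{\,\ell}\,n^8\,\mathcal L_{\rm an}$;*

*(ii) $\binom nm^{c_2}\le\mathcal L_{\rm an}\le\mathcal L(h)\le\binom nm^{C_2}$ for $n\ge n_0$;*

*(iii) if $\ell\to\infty$ and $n/\ell\to\infty$, both $\mathcal L_{\rm an}$ and $\mathcal L(h)$ equal $\binom nm^{1/2+o(1)}$.*

**Proof.** Let $k=\lfloor\ell/2\rfloor-3$, so that $k\ge\ell/9$. Part (i) follows from Theorems 4.6 and 5.2, because $\binom n{k+3}\le n^3(en/k)^k$.

For the other parts, recall that $\ell\log(n/\ell)\le\log\binom nm\le\ell\log(en/\ell)$. The same two theorems then give (iii) and the upper bound in (ii). If $c_0n/k\ge e$, then $k\log(c_0n/k)$ is at least a constant times $\ell\log(en/\ell)$, which is the lower bound in (ii). Otherwise, apply Theorem 4.6 with $\lfloor c_0n/e\rfloor$ in place of $k$. For large $n$ it gives $\mathcal L_{\rm an}\ge2^{\Omega(n)}$. □

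## 6 A smooth solver with short paths

Analyticity entered the lower bound only through Lemma 3.1. Without it the bound fails.

**Theorem 6.1** *There is a $C^\infty$ solver $V$ such that the attraction region of each $M(B)$ is exactly $R(B)$, and $\mathcal L(V)\le\pi\ell/\sqrt2<3\ell$.*

**Proof.** Since $R(B)$ is open, there is a $C^\infty$ function $\chi_B\ge0$ on $G(n,m)$ that is positive exactly on $R(B)$. Define

$$V(M)=\sum_B\chi_B(M)\,h_M(M(B)\mathbf 1).$$

Points outside the regions are stationary. On $R(B)$ only one term is nonzero. By Lemma 5.1 with $E=M(B)$, the equation there reads $X'=-\chi_BX$. The segment from $X(0)$ to $0$ lies in the convex set $R(B)$, and $\chi_B$ has a positive minimum on it. So the path runs along this segment and tends to $M(B)$. Lemma 5.1 bounds its length. □

**Remark:** This field is built from the partition itself and leaves degenerate instances fixed. It is not proposed as an algorithm. It shows that the lower bound is not caused by the shape of the attraction regions.

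## 7 Conclusions

Section 4 shows that no analytic or rational solver on $G(n,m)$ avoids long paths: for $n=2m$ their worst-case length is exponential in $n$. Section 5 shows that, for $\ell\ge8$, Zhao's equation is optimal among these solvers up to a factor $2^{O(\ell)}n^8$. Section 6 shows that $C^\infty$ equations are not subject to the bound.

The lower bound is a worst-case statement, and we claim no lower bound on the volume of $\mathcal U$. It concerns equations whose whole state is the point $M$. It therefore does not restrict algorithms that keep a copy of the input, such as the strongly polynomial algorithm announced in [14].

Two questions remain open. One is the exact exponential growth rate of $\mathcal L_{\rm an}$ for $n=2m$. The other is how many auxiliary variables, started from a fixed state, an analytic equation needs in order to reach $M(B)$ along paths of polynomial length.
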